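# A Taylor Series and a Union Bound Show That Overfitted Kernel Classifiers Have Large Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian kernel machine can fit any labels on distinct points. Belkin, Ma and Mandal showed that this is expensive for noisy data: fitting $n$ points in $\mathbb R^d$ with a fixed margin requires RKHS norm at least $Ae^{Bn^{1/d}}$. Their proof relies on uniform convergence for fat shattering classes and on scattered data approximation theory.

We first give a proof that needs neither. It truncates the exponential series, discards redundant linear equations and takes a union bound. It yields an explicit failure probability and an extra factor of $\log n$ in the exponent.

Second, we consider classifiers that attain the margin on only a portion of the data. The original definition allows this case, but the original proof does not treat it. We show that the statement can then fail. We prove it whenever the portion exceeds a sharp threshold, and for every portion if the inputs have a density.

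## 1 Introduction

How large must a function be in order to fit noise? The question matters because most generalization bounds for kernel methods are polynomial in the norm of the classifier in a Reproducing Kernel Hilbert Space (RKHS). Theorem 1 of [BMM18] shows that, for the Gaussian kernel and noisy labels, this norm is nearly exponential in the sample size. Such bounds therefore say nothing about overfitted classifiers.

The argument in [BMM18], the only proof we know of, is brief because it combines two substantial results. One is uniform convergence of empirical losses in terms of the fat shattering dimension [AB99]. The other is the bound $O(\log^d(R/\gamma))$ on that dimension, at scale $\gamma$, for an RKHS ball of radius $R$ [Bel18]. The latter rests in turn on exponential error estimates for kernel interpolation [Wen05, Theorem 11.22].

In this paper we prove the theorem from first principles. Our contributions are the following.

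- **An elementary proof (Section 3).** If a function of small norm fits the data with a margin, so does a polynomial of low degree. Such a polynomial can be found by interpolating a few of the labels. But a classifier built from a few points errs on each remaining point with probability at least the Bayes risk, so it is exponentially unlikely to get them all right.

- **Margin on a portion of the data (Section 4).** The definition in [BMM18] asks for the margin on a fixed portion of the sample. The proof there sets the empirical hinge loss to zero, which requires the margin at every point. For an arbitrary portion and an arbitrary distribution the statement is false. We give a counterexample and show that our argument extends under either of two conditions.

**What is borrowed.** Replacing an RKHS ball by a nearby finite-dimensional space is also the idea behind [Bel18]. The Taylor features of the Gaussian kernel are standard [SHS06], and the tail estimate we use appears in [CKS11]. Step 2 of our proof is the classical description of minimal faces of a polyhedron [HK56]. Step 3 is the sample compression argument of Littlestone and Warmuth [LW86, FW95]. That linear classifiers cannot fit many random labels goes back at least to [Cov65]. Our point is that these simple facts, each proved below, can replace both of the results used in [BMM18].

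**The logarithmic factor.** A logarithmic gain in approximation rates for the Gaussian kernel is noted, though not pursued, in [Bel18]. Karvonen and Oates [KO26] obtain the corresponding factorial decay of Gaussian process variances by polynomial interpolation. Here the gain comes directly from the factorial in the exponential series.

## 2 Setup

Let $\mathcal H$ be the RKHS of the Gaussian kernel on $\mathbb R^d$, and let $\Omega$ be a bounded domain. After rescaling the inputs, we may assume that $K(x,z)=e^{-\|x-z\|^2/2}$ and that $\|x\|\le r$ on $\Omega$ for some $r>0$.

For a multi-index $\alpha$, put $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$. The multinomial theorem gives $\sum_{|\alpha|=j}x^\alpha z^\alpha/\alpha!=\langle x,z\rangle^j/j!$, so $K(x,z)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(z)$. Hence every $h\in\mathcal H$ can be written as

$$h=\sum_\alpha w_\alpha\phi_\alpha,\qquad \sum_\alpha w_\alpha^2=\|h\|_{\mathcal H}^2 .$$

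Indeed, for $h=\sum_i c_iK(z_i,\cdot)$ take $w_\alpha=\sum_i c_i\phi_\alpha(z_i)$, and then pass to limits. Let $V_k$ be the span of the $\phi_\alpha$ with $|\alpha|<k$. Its dimension is at most $k^d$.

The data $(x_i,y_i)$, $i=1,\dots,n$, are independent samples from a distribution $P$ on $\Omega\times\{-1,1\}$. Write $q(x)=\max_y P(y\mid x)$, and let $\beta=1-\mathbb E\,q(x)$ be the Bayes risk. The noise assumption of [BMM18], that $y$ is not almost surely determined by $x$, says exactly that $\beta>0$. Every fixed function $f$ satisfies

$$P\big(yf(x)>0\big)\le 1-\beta. \tag{1}$$

**Overfitting with a margin.** Let $t>0$ and $0<\theta\le1$. A function $h$ *$t$-overfits with portion $\theta$* if it classifies all the data correctly and $y_ih(x_i)>t$ for at least $\theta n$ indices. When no portion is mentioned, $\theta=1$.

## 3 Functions of Small Norm Cannot Fit Noise

**Theorem 1.** *Assume $\beta>0$. With probability at least $1-e^{-\beta n/4}$, every $h\in\mathcal H$ that $t$-overfits the data satisfies*

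$$\|h\|_{\mathcal H}>A\,t\,e^{B\,n^{1/d}\log n}, \tag{2}$$

*where $A,B>0$ depend only on $d$, $r$ and $\beta$.*

*Proof.* Put $k=\lfloor (cn)^{1/d}\rfloor$ and $D=k^d$, where $c=\beta/(4\log(2/\beta))$. Suppose that some $h$ with $\|h\|_{\mathcal H}\le t\sqrt{k!}/r^k$ $t$-overfits the data. We show that this event is unlikely.

**Step 1: truncate.** Let $f=\sum_{|\alpha|<k}w_\alpha\phi_\alpha\in V_k$. By Cauchy–Schwarz and $(k+j)!\ge k!\,j!$, for $x\in\Omega$,

$$|h(x)-f(x)|^2\le\|h\|_{\mathcal H}^2\,e^{-\|x\|^2}\sum_{j\ge0}\frac{\|x\|^{2(k+j)}}{(k+j)!}\le\|h\|_{\mathcal H}^2\,\frac{r^{2k}}{k!}. \tag{3}$$

Thus $|h-f|\le t$ on $\Omega$, and $y_if(x_i)>0$ for all $i$. Rescaling $f$, we obtain a solution in $V_k$ of the system

$$y_if(x_i)\ge b_i,\qquad i=1,\dots,n, \tag{4}$$

with all $b_i=1$.

**Step 2: keep at most $D$ points.** Among the solutions of (4) in $V_k$, choose $f$ with the largest number of equalities. Let $J$ be the set of their indices. Every $g\in V_k$ satisfying the equalities in $J$ also solves (4). Otherwise, move from $f$ towards $g$ until an inequality outside $J$ first becomes tight. This gives a solution with more equalities, a contradiction.

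A consistent linear system in at most $D$ unknowns is equivalent to at most $D$ of its equations. So there is a set $I\subseteq J$ with $|I|\le D$ such that every $g\in V_k$ with $y_ig(x_i)=b_i$ for $i\in I$ solves all of (4).

**Step 3: take a union bound.** For each fixed $I\subseteq\{1,\dots,n\}$, let $f_I\in V_k$ be the solution of the equations indexed by $I$ with the shortest coefficient vector. Put $f_I=0$ if there is no solution. By Step 2, some $f_I$ with $|I|\le D$ has $y_if_I(x_i)>0$ for all $i$.

For fixed $I$, the function $f_I$ is independent of the data outside $I$. By (1), it has this property with probability at most $(1-\beta)^{n-|I|}$. Our event therefore has probability at most

$$\sum_{|I|\le D}(1-\beta)^{n-|I|}\le\Big(\frac2\beta\Big)^{D}\sum_{I}\Big(\frac\beta2\Big)^{|I|}(1-\beta)^{n-|I|}=\Big(\frac2\beta\Big)^{D}\Big(1-\frac\beta2\Big)^n\le e^{-\beta n/4}, \tag{5}$$

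since $D\le cn$.

Outside this event, every $h$ that $t$-overfits has $\|h\|_{\mathcal H}>t\sqrt{k!}/r^k$. As $k!\ge(k/e)^k$, this gives (2) for large $n$. Decreasing $A$ covers the remaining $n$. ∎

Dropping the factor $\log n$ gives the bound of [BMM18].

**Remark (other smooth kernels).** A footnote in [BMM18] mentions kernels such as inverse multiquadrics. For these only Step 1 changes. Let $K(x,z)=\psi(\|x-z\|^2)$ be smooth, with $|\psi^{(k)}(0)|\le Ck!\Lambda^k$ for all $k$.

The reproducing property for derivatives [SC08, Corollary 4.36] states that $|\partial^\alpha h(x)|^2\le\|h\|_{\mathcal H}^2\,\partial_x^\alpha\partial_z^\alpha K(x,z)|_{z=x}$. By rotation invariance, in any unit direction $u$ it gives

$$|\partial_u^kh(x)|^2\le\|h\|_{\mathcal H}^2\,\frac{(2k)!}{k!}\,|\psi^{(k)}(0)|\le C\,(k!)^2(4\Lambda)^k\,\|h\|_{\mathcal H}^2 .$$

Split $\Omega$ into $N$ pieces, each inside a ball of radius $1/(4\sqrt\Lambda)$. By Taylor's theorem, $h$ is within $\sqrt C\,2^{-k}\|h\|_{\mathcal H}$ of a piecewise polynomial of degree less than $k$. These functions form a space of dimension at most $Nk^d$. Steps 2 and 3 with $D=Nk^d\le cn$ give $\|h\|_{\mathcal H}>Ate^{Bn^{1/d}}$, where the constants now also depend on the kernel.

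## 4 When a Margin on Part of the Data Is Enough

Let $\nu=P(q(x)<1)$ be the probability of the noisy region. If $\theta\le1-\nu$, a classifier may attain its margin only where there is no noise. This can make overfitting cheap.

**Proposition 1.** *Let $d\ge2$, $0<\nu<1$ and $0<\theta\le1-\nu$. There is a distribution on a bounded domain, with noisy region of probability $\nu$, for which the following holds with probability at least $1/2-o(1)$: some $h$ with $\|h\|_{\mathcal H}\le5t$ $t$-overfits with portion $\theta$. If $\theta<1-\nu$, the probability tends to one.*

*Proof.* Let $e_1,e_2$ be coordinate vectors. With probability $\nu$, draw $x$ uniformly from the segment $[0,e_1]$ and label it by a fair coin. Otherwise put $x=e_2$ and $y=1$.

The function $h_0=K(e_2,\cdot)-K(-e_2,\cdot)$ has norm at most $2$, vanishes on the segment, and exceeds $1/2$ at $e_2$. Almost surely no input occurs with both labels. Since $K$ is strictly positive definite, some $g\in\mathcal H$ then interpolates the data.

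For small $\varepsilon>0$, the function $h=2th_0+\varepsilon g$ has norm at most $5t$, classifies every point correctly, and exceeds $t$ at $e_2$. The number of samples at $e_2$ is binomial with mean $(1-\nu)n$, so it is at least $\theta n$ with the stated probability. ∎

This example uses both a small portion and noise confined to a set of zero volume. We now show that excluding either feature restores the theorem. Define the *noise measure* by $\rho(E)=\mathbb E[(1-q(x))\mathbf 1_E(x)]$. Its total mass is $\beta$.

**Theorem 2.** *Assume that either*

*(a) $\theta>1-\nu$, or*

*(b) $\rho$ is not concentrated on a set of Lebesgue measure zero (for example, $\beta>0$ and $x$ has a density).*

*Then there are $A,B,\gamma>0$, independent of $n$ and $t$, such that with probability at least $1-e^{-\gamma n/4}$ every $h\in\mathcal H$ that $t$-overfits with portion $\theta$ satisfies (2). In case (b) the constants do not depend on $\theta$, so a margin at a single data point suffices.*

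For (b) we need to know that a polynomial which is large at one point is rarely small. The following is a crude Remez-type inequality; see [BG73, CW01] for sharper ones.

**Proposition 2.** *Let $p$ be a polynomial of degree at most $k$, where $k\ge1$. Let $a\in Q=[-r,r]^d$, and let $u$ be uniform on $Q$. Then*

$$\mathbb E\,|p(u)|^{-1/(2k)}\le4^d\,|p(a)|^{-1/(2k)} .$$

*Proof.* If $p(a)=0$, the right side is infinite. Otherwise, first let $d=1$. For any $\zeta\in\mathbb C$,

$$\mathbb E\Big|\frac{a-\zeta}{u-\zeta}\Big|^{1/2}\le1+\mathbb E\Big(\frac{2r}{|u-\operatorname{Re}\zeta|}\Big)^{1/2}\le1+2\sqrt2<4 .$$

Factoring $p$ and padding with ones expresses $|p(a)/p(u)|^{1/(2k)}$ as the geometric mean of $k$ variables, each with expectation at most $4$. The arithmetic–geometric mean inequality proves the claim. For general $d$, apply this to one coordinate at a time. ∎

*Proof of Theorem 2.* We choose $\gamma\in(0,1)$ and $M\ge2$ below, with $\gamma$ independent of $n$. Put $k=\lfloor(cn)^{1/d}\rfloor$ and $D=k^d$, where now $c=\gamma/(4\log(8/\gamma))$. Suppose that $h$ $t$-overfits with portion $\theta$ and

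$$\|h\|_{\mathcal H}\le \frac{t\sqrt{k!}}{(M+1)\,r^k}.$$

Since $\|h\|_{\mathcal H}\ge\max_i|h(x_i)|>t$, we have $k\ge1$.

By (3), the truncation of $(M+1)h/t$ has error at most $1$ on $\Omega$. It therefore solves (4), with $b_i=M$ where $h$ attains the margin and $b_i=-1$ elsewhere. Step 2 applies to any right-hand sides. It gives a set $I$ with $|I|\le D$ and a vector $b\in\{-1,M\}^I$ such that $f=f_{I,b}$, defined as in Step 3, satisfies

$$y_if(x_i)\ge-1\ \text{ for all } i,\qquad y_if(x_i)\ge M\ \text{ for at least }\theta n\text{ indices}. \tag{6}$$

We will show that for each fixed pair $(I,b)$, the probability of (6) is at most $2^{|I|}(1-\gamma)^{n-|I|}$. Summing over pairs as in (5) then gives

$$\sum_{|I|\le D}4^{|I|}(1-\gamma)^{n-|I|}\le(8/\gamma)^D(1-\gamma/2)^n\le e^{-\gamma n/4}.$$

In both cases $M$ will be at most exponential in $k$, so (2) follows as before. From now on we condition on the data in $I$. This fixes $f$, and the other points remain independent samples from $P$.

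**Case (a).** Take $M=2$. By dominated convergence, the right derivative of $\lambda\mapsto\mathbb E\max(\lambda q(x),1)$ at $\lambda=1$ is $P(q(x)=1)=1-\nu<\theta$. Hence we can fix $\lambda\in(1,2]$ and $\gamma\in(0,1)$ with

$$\mathbb E\max(\lambda q(x),1)\le(1-\gamma)\lambda^\theta .$$

Give a point $(x,y)$ weight $\lambda$ if $yf(x)>1$, weight $1$ if $|f(x)|\le1$, and weight $0$ otherwise. Given $x$, its expected weight is at most $\max(\lambda q(x),1)$. Under (6), the product of the weights outside $I$ is at least $\lambda^{\theta n-|I|}$. By Markov's inequality, this has probability at most

$$\big((1-\gamma)\lambda^\theta\big)^{n-|I|}\lambda^{|I|-\theta n}\le2^{|I|}(1-\gamma)^{n-|I|}.$$

**Case (b).** The measure $\rho$ has a non-zero absolutely continuous part. So there are $\kappa>0$ and a set $G\subseteq\Omega$ of positive volume such that $\rho(E)\ge\kappa\operatorname{vol}(E)$ for all measurable $E\subseteq G$. Take

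$$\gamma=\frac{\kappa\operatorname{vol}(G)}2,\qquad L=\frac{2\cdot4^d\operatorname{vol}(Q)}{\operatorname{vol}(G)},\qquad M=e^{r^2/2}L^{2k}.$$

Write $f(x)=e^{-\|x\|^2/2}p(x)$, where $p$ has degree less than $k$. If $|f|<M$ throughout $\Omega$, then (6) is impossible. Otherwise $|p(a)|\ge M$ for some $a\in\Omega$.

Every $x\in G$ with $|f(x)|\le1$ then has $|p(x)|\le L^{-2k}|p(a)|$. By Proposition 2 and Markov's inequality, such points occupy volume at most $4^d\operatorname{vol}(Q)/L=\operatorname{vol}(G)/2$. Each label has conditional probability at least $1-q(x)$, so

$$P\big(yf(x)<-1\big)\ge\rho\big(\{|f|>1\}\big)\ge\gamma .$$

Thus (6) has probability at most $(1-\gamma)^{n-|I|}$. ∎

## References

[AB99] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[Bel18] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018. arXiv:1801.03437.

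[BG73] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.

[BMM18] M. Belkin, S. Ma and S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018. arXiv:1802.01396.

[CKS11] A. Cotter, J. Keshet and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

[Cov65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Research Letters*, 8, 2001.

[FW95] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

[HK56] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

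[KO26] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[SC08] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[SHS06] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Information Theory*, 52, 2006.

[Wen05] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
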